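# Neural-ESO Without Rate Assumptions: The Exact High-Bandwidth Stability Region for Multi-Axis Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Neural Extended State Observer (Neural-ESO) of Zhang et al. combines a linear ESO with a network that reads the state and the delayed control input. Its uniform ultimate boundedness was proved by assuming that the control and the disturbance have bounded derivatives. This letter removes both assumptions for the same continuous-time loop and lets the disturbance depend on the input. Let $a<1$ and $\ell$ be the Lipschitz constants of the disturbance and the network in the commanded acceleration. For the standard triple-pole observer and at least two axes, robust boundedness at all large bandwidths holds if and only if
$$\max_{0\le y\le1}\Big(a\,y^{3/2}+\ell\sqrt{1+6y^2-7y^3}\Big)<1 .$$
For $a=0$ this reads $\ell<7/9$. The Lipschitz constant in the state is arbitrary, and the prediction residual along the reference needs only bounded increments. Inside the region, the ultimate tracking error is at most proportional to these increments divided by the bandwidth, uniformly in the constant delay. The guarantee is global for globally Lipschitz loops. It is semiglobal for locally Lipschitz loops when the observer starts at the measured state. Separating the observer poles extends it to any point with $a^2+\ell^2<1$. With at least two axes and $a^2+\ell^2>1$, no gains tolerate all time-varying disturbances and networks having these constants.

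**Index Terms**—Machine Learning for Robot Control, Robust/Adaptive Control, Extended State Observer

## I. INTRODUCTION

Disturbances acting on a robot often depend on the command that is meant to cancel them. Ground effect on a drone varies with thrust, and an inertia error produces a force proportional to acceleration. A learned disturbance model therefore usually receives the previous control input. The control then depends on its own past through the network, and the stability of this additional loop has to be established.

Several learning-based designs rely on bounds on signals inside the loop. Neural-Lander [2] proves that its input iteration contracts when the state is frozen, and then assumes a bound on the one-step change of the control. Yang et al. [3] assume a bounded learning residual with bounded derivative. Kim et al. [4] clip the learned output. The closest work is the Neural-ESO of Zhang et al. [1], in which an extended state observer (ESO) [5], [6] corrects a Lipschitz network. Their Theorem 1 shows that the errors are uniformly ultimately bounded (UUB). It assumes bounded derivatives of the control and the disturbance, and its proof uses two small-gain inequalities. Both derivatives are closed-loop signals, so their boundedness is part of what one wants to prove. The resulting bound also does not improve with the accuracy of the network.

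Observer theory treats input dependence directly, but without a network. Freidovich and Khalil [7] give a small-gain condition on the control-coefficient error of an extended high-gain observer. Chen, Huang, and Zhao [8] give a necessary and sufficient condition for a constant scalar gain error. In these works the uncertain term returns to the input through a low-pass filter. The network term returns through the complementary high-pass filter and a delay, so the loop is of neutral type.

This leaves three research questions (RQs). *RQ1:* Which networks can a fast ESO tolerate? *RQ2:* How does prediction accuracy enter the error bound? *RQ3:* How much can be gained by retuning? The contributions answer them in turn:

1. For the standard tuning and at least two axes, we determine the exact high-bandwidth stability region, with no assumption on signal derivatives (Corollary 1). It involves only the two input sensitivities $a$ and $\ell$.
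2. Inside this region and at large bandwidth, we bound the tracking error by the increments of the prediction residual divided by the bandwidth (Theorem 1). The order is tight, and neither the gain nor the required bandwidth depends on the delay. A companion result recovers [1, Theorem 1] at moderate gains (Theorem 2).
3. For at least two axes, we show that retuning the observer can reach exactly the quarter disc $a^2+\ell^2<1$ at high bandwidth (Theorem 4).

The tools are classical. The test has the mixed-sensitivity form of [9], and for $\ell=0$ it reduces to a condition of the type in [7]. Constant scalings, and perturbations that move power between frequencies, come from [10], [11]. Destabilization by complex gains follows [12], and the exponentially weighted norms are those of [13].

Section II recalls the closed loop, and Section III introduces the test. Section IV proves stability. Section V gives the converse results, and Section VI concludes.

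## II. PRELIMINARIES

### A. System Dynamics and Control Law

The plant is the Euler–Lagrange system
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=u+d,\qquad q\in\mathbb R^n, \tag{1}$$
where the nominal terms $M,C,G$ are locally Lipschitz and $M$ is invertible. Write $x=(q,\dot q)$. A commanded acceleration $v$ is applied through $u=U(x,v):=Mv+C\dot q+G$, which gives
$$\ddot q=v+f(t,x,v),\qquad f=M^{-1}d. \tag{2}$$
For example, a true inertia $M_0$ contributes the term $(M_0^{-1}M-I)v$ to $f$.

Given a reference $x^\star=(q^\star,\dot q^\star)$, let $e=q^\star-q$ and $e_s=(e,\dot e)$. The control law of [1] is
$$v=\ddot q^\star+Ke_s-f_N-\Delta\hat f,\qquad f_N(t)=h\big(t,x(t),u(t-T)\big). \tag{3}$$
Here $K=[k_p\ \ k_d]$ has diagonal positive-definite blocks, $T>0$ is a constant delay, and $h$ is the network. The argument $t$ allows weight updates, and a frozen network is a special case.

### B. Neural Extended State Observer

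With $\tilde x_1=q-\hat x_1$ and $\tilde x_2=\dot q-\hat x_2$, the observer is
$$\dot{\hat x}_1=\hat x_2+\beta_1\tilde x_1,\qquad \dot{\hat x}_2=v+f_N+\Delta\hat f+\beta_2\tilde x_1,\qquad \tfrac{d}{dt}\Delta\hat f=\beta_3\tilde x_1. \tag{4}$$
We take $\beta_i=b_i\omega^i$, where $\omega$ is the bandwidth and $p(s)=s^3+b_1s^2+b_2s+b_3$ is Hurwitz. The *standard tuning* [6], used in [1], is $p(s)=(s+1)^3$. Define
$$Q(s)=b_3/p(s),\qquad S(s)=1-Q(s). \tag{5}$$
The estimation error is $\tilde f=f-f_N-\Delta\hat f$, and the full error is $E=(e_s,\tilde x_1,\tilde x_2,\tilde f)$. Norms are Euclidean or induced.

The functions $f$, $h$, and $\ddot q^\star$ are defined for $t\ge-T$ and are Borel and locally bounded. Both $f$ and $h$ are locally Lipschitz in their last two arguments, locally uniformly in $t$. The history of $u$ on $[-T,0)$ is Borel and bounded. The method of steps then gives a unique Carathéodory solution, which continues as long as the plant and observer states stay finite.

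## III. THE PROPOSED STABILITY TEST

### A. Input Sensitivities and Prediction Residual

The two assumptions below concern the maps $f$ and $h$. Neither refers to the closed-loop solution.

**Assumption 1.** There are $a\in[0,1)$ and $\ell\ge0$ such that, for all arguments,
$$\|f(t,x,v)-f(t,x,v')\|\le a\|v-v'\|,$$
$$\|h(t,x,U(x',v))-h(t,x,U(x',v'))\|\le \ell\|v-v'\|.$$

The restriction $a<1$ is unavoidable for such a class, since $f=-v$ cancels the actuator. By contraction, $v+f(t,x^\star,v)=\ddot q^\star$ has a unique solution $v^\star(t)$. Put
$$f^\star=\ddot q^\star-v^\star,\qquad u^\star=U(x^\star,v^\star),\qquad h^\star(t)=h(t,x^\star(t),u^\star(t-T)).$$

**Assumption 2.** There are $R\in(0,\infty]$ and $L\ge0$ such that, whenever $t\ge0$, $\|x-x^\star(t)\|\le R$, and $\|x'-x^\star(t-T)\|\le R$,
$$\|f(t,x,v^\star(t))-f^\star(t)\|\le L\|x-x^\star(t)\|,$$
$$\|h(t,x,U(x',v^\star(t-T)))-h^\star(t)\|\le L\big(\|x-x^\star(t)\|+\|x'-x^\star(t-T)\|\big).$$

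**Remark 1.** For a Lipschitz network, one may take $\ell$ to be its Lipschitz constant in $u$ times $\sup\|M\|$. Assumption 2 then holds for every finite $R$ if $x^\star,v^\star$ are bounded and $f$ is Lipschitz on bounded sets, uniformly in $t$. It holds with $R=\infty$ if $f$ is globally Lipschitz, $M$ and $G$ are constant, and $C=0$. The quadrotor model of [1] has such nominal terms.

The *prediction residual* along the reference and its increments are
$$r=f^\star-h^\star,\qquad \mu(\delta)=\sup\{\|r(t)-r(\tau)\|:\ t,\tau\ge0,\ |t-\tau|\le\delta\}. \tag{6}$$
Subdividing an interval gives
$$\|r(t)-r(\tau)\|\le(1+|t-\tau|/\delta)\,\mu(\delta). \tag{7}$$
The condition $\mu(1)<\infty$ permits both jumps and unbounded drift.

### B. The Stability Region

With $Q$ and $S$ evaluated at $j\nu$, define
$$\gamma=\sup_{\nu}\big(a|Q|+\ell|S|\big),\qquad \Gamma^2=\inf_{0<\theta<1}\ \sup_\nu\Big(\frac{a^2|Q|^2}{\theta}+\frac{\ell^2|S|^2}{1-\theta}\Big). \tag{8}$$
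At high bandwidth, $\Gamma<1$ will be sufficient for stability, and $\gamma<1$ will be necessary when $n\ge2$. For the standard tuning the two numbers coincide.

**Lemma 1.** *For every Hurwitz $p$, $\sqrt{a^2+\ell^2}\le\gamma\le\Gamma$. For $p=(s+1)^3$,*
$$\Gamma=\gamma=\max_{0\le y\le1}\Big(a\,y^{3/2}+\ell\sqrt{1+6y^2-7y^3}\Big), \tag{9}$$
*which equals $9\ell/7$ when $a=0$.*

*Proof.* For $X,Y\ge0$ we have $\inf_\theta\big(X^2/\theta+Y^2/(1-\theta)\big)=(X+Y)^2$. Thus $\gamma^2$ is obtained from $\Gamma^2$ by exchanging the infimum and the supremum, and $\gamma\le\Gamma$. Direct computation gives
$$|S|^2=1+\frac{b_3(2b_1\nu^2-b_3)}{|p(j\nu)|^2},\qquad \frac SQ=\frac{-b_1\nu^2+j\nu(b_2-\nu^2)}{b_3}. \tag{10}$$
Hence $\operatorname{Re}(S\bar Q)<0$ for $\nu\ne0$, and $|Q|^2+|S|^2\ge|Q+S|^2=1$. If $a\ell>0$, choose $\nu$ with $|S/Q|=\ell/a$. At this frequency,
$$a|Q|+\ell|S|=\sqrt{a^2+\ell^2}\,\sqrt{|Q|^2+|S|^2}\ge\sqrt{a^2+\ell^2}.$$
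If $a\ell=0$, the lower bound follows from $Q(0)=S(\infty)=1$.

For the standard tuning, put $y=1/(1+\nu^2)$. Then $|Q|^2=y^3$ and $|S|^2=1+6y^2-7y^3$. In the variable $X=|Q|^2\in[0,1]$, the function $|S|^2=1+6X^{2/3}-7X$ is concave. The expression defining $\Gamma^2$ is therefore concave in $X$ and convex in $\theta$.

Sion's theorem [14] allows the infimum and supremum of a continuous convex–concave function to be exchanged over convex sets, one of which is compact. This proves (9). Finally, $1+6y^2-7y^3$ has its maximum $81/49$ at $y=4/7$. ∎

**Remark 2.** For the standard tuning, the boundary $\gamma=1$ is the curve
$$a=\frac{(7y_0-4)\sqrt{y_0}}{1+2y_0^2},\qquad \ell=\frac{\sqrt{1+6y_0^2-7y_0^3}}{1+2y_0^2},\qquad \tfrac47\le y_0<1. \tag{11}$$
Indeed, $(7-4/y_0)|Q|^2+|S|^2=1+6y^2-4y^3/y_0\le1+2y_0^2$. By Cauchy–Schwarz, $a|Q|+\ell|S|\le1$ on this curve, with equality at $y=y_0$.

## IV. NONLINEAR STABILITY ANALYSIS

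The analysis never differentiates $f$, $f_N$, or $u$. We first show that the tracking subsystem has gain $O(1/\omega)$. We then bound the loop through the delayed input, uniformly in $\omega$ and $T$, and combine the two estimates.

Until Section IV-E, the constants $c,c_1,c_2$ depend only on $a,\ell,p,k_p,k_d$, and $c$ may change between lines. Define
$$\delta_f=f-f^\star,\qquad \delta_h=f_N-h^\star,\qquad w=f^\star-f_N-\Delta\hat f,$$
$$\eta=(\eta_1,\eta_2,\eta_3)=(\omega^2\tilde x_1,\ \omega\tilde x_2,\ \Delta\hat f-r).$$
These signals satisfy
$$v-v^\star=Ke_s+w,\qquad w=-\delta_h-\eta_3,\qquad \tilde f=w+\delta_f. \tag{12}$$
We use the block matrices
$$A_e=\begin{bmatrix}0&I\\-k_p&-k_d\end{bmatrix},\quad B_e=\begin{bmatrix}0\\-I\end{bmatrix},\quad A_o=\begin{bmatrix}-b_1I&I&0\\-b_2I&0&-I\\b_3I&0&0\end{bmatrix},\quad B_o=\begin{bmatrix}0\\I\\0\end{bmatrix}.$$
Both $A_e$ and $A_o$ are Hurwitz. Fix $\lambda_0>0$ with $\|\mathrm e^{A_et}\|+\|\mathrm e^{A_ot}\|\le c\,\mathrm e^{-2\lambda_0t}$.

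A *$\lambda$-envelope* is a function $m(t)=m_0\mathrm e^{-\lambda t}+m_1$ with $m_0\ge0$ and $m_1>0$. It satisfies $m(\tau)\le \mathrm e^{\lambda(t-\tau)}m(t)$ for $\tau\le t$. Given an envelope and a finite time $t_1$ in the interval of existence, write
$$[\phi]=\sup_{0\le t\le t_1}\|\phi(t)\|/m(t).$$

### A. Tracking Error Dynamics

Equations (2) and (3) give
$$\dot e_s=A_ee_s+B_e\tilde f. \tag{13}$$
By (4), $\dot{\tilde x}_2=\tilde f-\beta_2\tilde x_1$. Hence $\tilde f=\dot\psi/\omega$, where
$$\psi=\omega\tilde x_2+\tfrac{b_2}{b_3}\Delta\hat f=\eta_2+\tfrac{b_2}{b_3}(\eta_3+r).$$
Variation of constants and integration by parts yield
$$e_s(t)=\mathrm e^{A_et}e_s(0)+\frac1\omega \mathrm e^{A_et}B_e\big(\psi(t)-\psi(0)\big)+\frac1\omega\int_0^tA_e\mathrm e^{A_e(t-\tau)}B_e\big(\psi(\tau)-\psi(t)\big)d\tau.$$
By (7), for $0\le\tau\le t\le t_1$,
$$\|\psi(\tau)-\psi(t)\|\le c\,\mathrm e^{\lambda(t-\tau)}m(t)[\eta]+c(1+t-\tau)\mu(1).$$
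Therefore, for $0<\lambda\le\lambda_0$,
$$[e_s]\le c_1\big([D_e]+[\eta]/\omega\big),\qquad D_e(t)=\|e_s(0)\|\mathrm e^{-\lambda t}+\mu(1)/\omega. \tag{14}$$

### B. Observer Error Dynamics

The vector $\zeta=\eta+(0,0,r)$ is locally absolutely continuous and satisfies
$$\dot\zeta=\omega A_o\zeta+\omega B_o(r+\delta_f-\delta_h).$$
A constant input $r_0$ has the equilibrium $(0,0,r_0)$. Subtracting the equilibrium with $r_0=r(t)$ in the variation-of-constants formula gives
$$\eta=\eta^0+\mathcal H(\delta_f-\delta_h),\qquad (\mathcal H\phi)(t)=\int_0^t\omega\,\mathrm e^{\omega A_o(t-\tau)}B_o\phi(\tau)\,d\tau, \tag{15}$$
where
$$\eta^0(t)=\mathrm e^{\omega A_ot}\big(\eta(0)+(0,0,r(0)-r(t))\big)+\int_0^t\omega\,\mathrm e^{\omega A_o(t-\tau)}B_o\big(r(\tau)-r(t)\big)d\tau.$$
For $\lambda\le\lambda_0\omega$, the decay of $\mathrm e^{A_ot}$ and (7) with $\delta=1/\omega$ imply
$$\|\eta^0(t)\|\le c\big(\|\eta(0)\|\mathrm e^{-\lambda t}+\mu(1/\omega)\big),\qquad [\mathcal H\phi]\le c[\phi]. \tag{16}$$
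The third block $\mathcal Q$ of $\mathcal H$ has transfer function $Q(s/\omega)$. With $\mathcal S=I-\mathcal Q$, equation (12) becomes
$$w=-\mathcal Q\delta_f-\mathcal S\delta_h-\eta^0_3. \tag{17}$$

### C. Coupling Through the Delayed Input

The test (8) concerns energy, whereas we need a pointwise bound that is uniform in $\omega T$. For a signal vanishing at negative times and for $\sigma>0$, let
$$\mathcal N_\phi(t)=\Big(\int_{-\infty}^t\mathrm e^{-2\sigma(t-\tau)}\|\phi(\tau)\|^2d\tau\Big)^{1/2}.$$
Let $\Phi$ be a proper rational matrix with poles in $\operatorname{Re}s<-\sigma$. Its zero-state response satisfies
$$\mathcal N_{\Phi\phi}(t)\le\sup_\nu\|\Phi(j\nu-\sigma)\|\ \mathcal N_\phi(t), \tag{18}$$
$$\|(\Phi\phi)(t)\|\le c_{\Phi,\sigma}\,\mathcal N_\phi(t)\quad\text{if $\Phi$ is strictly proper}. \tag{19}$$
These facts are standard [13]. The first is Plancherel's theorem for $\mathrm e^{\sigma\tau}\phi(\tau)$ truncated at $t$, and the second is Cauchy–Schwarz. The supremum in (18) tends to $\sup_\nu\|\Phi(j\nu)\|$ as $\sigma\to0$.

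**Lemma 2.** *Let $\Gamma<1$. There are $c_*,\lambda_*>0$, depending only on $a,\ell,p$, with the following property. Let $0<\lambda\le\lambda_*\min(\omega,1/T)$. If bounded Borel signals on $[0,t_1]$, extended by zero to negative times, satisfy*
$$w=-\mathcal Q\phi_1-\mathcal S\phi_2+g,\qquad \|\phi_1(t)\|\le a\|w(t)\|,\qquad \|\phi_2(t)\|\le\ell\|w(t-T)\|,$$
*then $[w]\le c_*[g]$ for every $\lambda$-envelope.*

*Proof.* Rescaling time preserves $\lambda/\omega$ and $\lambda T$, so assume $\omega=1$. Let $\Phi=[\,aQ/\sqrt\theta\ \ \ \ell S/\sqrt{1-\theta}\,]$. Choose $\theta$ and a small $\sigma>0$ such that (18) applies and
$$\Gamma_1:=\sup_\nu\|\Phi(j\nu-\sigma)\|<1.$$
Letting $\nu\to\infty$ shows that $\ell\le\Gamma_1$. Choose $\lambda_*\in(0,\sigma/2]$ with $\mathrm e^{\lambda_*}\Gamma_1<1$.

Apply (18) to the input $(\sqrt\theta\,\phi_1/a,\ \sqrt{1-\theta}\,\phi_2/\ell)$, taking a component to be zero if its denominator is zero. This gives
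$$\mathcal N_w(t)\le\Gamma_1\big(\theta\,\mathcal N_w(t)^2+(1-\theta)\,\mathcal N_w(t-T)^2\big)^{1/2}+\mathcal N_g(t).$$
The delay only shifts the argument of $\mathcal N_w$, so no factor $\mathrm e^{\sigma T}$ appears. We have $m(t-T)\le \mathrm e^{\lambda_*}m(t)$ and $\mathcal N_g(t)\le[g]\,m(t)/\sqrt\sigma$. Dividing by $m(t)$ and taking the supremum yields
$$[\mathcal N_w]\le\frac{[g]}{\sqrt\sigma\,(1-\mathrm e^{\lambda_*}\Gamma_1)}.$$

Now write $w=-\phi_2+\mathcal Q(\phi_2-\phi_1)+g$. Since $Q$ is strictly proper, (19) gives
$$[w]\le \mathrm e^{\lambda_*}\ell\,[w]+c_{Q,\sigma}(a+\mathrm e^{\lambda_*}\ell)[\mathcal N_w]+[g].$$
The claim follows from $\mathrm e^{\lambda_*}\ell<1$. ∎

### D. Closed-Loop Stability Proof

Measure the initial observer error and the input history by
$$\rho=\|\eta(0)\|+\sup_{-T\le\tau<0}\big\|M(q^\star(\tau))^{-1}\big(u(\tau)-u^\star(\tau)\big)\big\|.$$

**Theorem 1** (Stability Without Rate Assumptions). *Let Assumptions 1 and 2 hold, with $\Gamma<1$ and $\mu(1)<\infty$. There is $c\ge1$, depending only on $a,\ell,p,k_p,k_d$, such that the following holds for every $T>0$. If*
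$$\omega\ge c(1+L),\qquad c\Big(\|e_s(0)\|+\frac{\rho+\mu(1)}{\omega}\Big)<R, \tag{20}$$
*then the solution of (2)–(4) exists for all $t\ge0$. With $\lambda=1/(c(1+T))$, it satisfies*
$$\|e_s(t)\|\le c\Big(\|e_s(0)\|+\frac\rho\omega\Big)\mathrm e^{-\lambda t}+c\,\frac{\mu(1)}{\omega}, \tag{21}$$
$$\omega^2\|\tilde x_1\|+\omega\|\tilde x_2\|+\|\tilde f\|+\|v-v^\star\|\le c(1+L)\Big(\big(\|e_s(0)\|+\rho\big)\mathrm e^{-\lambda t}+\mu(1/\omega)\Big). \tag{22}$$
*In particular, $E$ is UUB, and globally so if $R=\infty$.*

*Proof.* Let $\omega\ge1$, $L'=L+\|K\|$, and $\lambda=\min(\lambda_0,\lambda_*,1)/(1+T)$. The final constant $c$ will be large enough that the rate in the statement is at most this one. Fix $t_1$ such that the solution exists and $\|e_s\|\le R$ on $[0,t_1]$. Extend $w$ and $e_s$ by zero to negative times.

**1. Nonlinear terms.** For $t\ge T$ we have $u(t-T)=U(x(t-T),v(t-T))$. For $t<T$ we can write $u(t-T)=U(x^\star(t-T),v')$ with $\|v'-v^\star(t-T)\|\le\rho$. Lemma 1 gives $\ell<1$, so the assumptions and (12) imply
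$$\begin{aligned}\|\delta_f(t)\|&\le a\|w(t)\|+L'\|e_s(t)\|,\\ \|\delta_h(t)\|&\le\ell\|w(t-T)\|+L'\big(\|e_s(t)\|+\|e_s(t-T)\|\big)+\rho\,\mathbf 1_{t<T}.\end{aligned} \tag{23}$$
Let $\phi_1(t)$ and $\phi_2(t)$ be the projections of $\delta_f(t)$ and $\delta_h(t)$ onto the balls about the origin of radii $a\|w(t)\|$ and $\ell\|w(t-T)\|$, respectively. Put $\chi_1=\delta_f-\phi_1$ and $\chi_2=\delta_h-\phi_2$. Since $\lambda T\le1$, (16) and (23) give
$$[\chi_1]+[\chi_2]+[\eta^0]\le c\big(L'[e_s]+[D_o]\big),\qquad D_o(t)=\rho\,\mathrm e^{-\lambda t}+\mu(1/\omega).$$

**2. Observer subsystem.** Apply Lemma 2 to (17), with $g=-\mathcal Q\chi_1-\mathcal S\chi_2-\eta_3^0$, to bound $[w]$. Then (23) bounds $[\delta_f]$ and $[\delta_h]$, and (15)–(16) bound $[\eta]$. Thus
$$Z:=[w]+[\delta_f]+[\delta_h]+[\eta]\le c_2\big(L'[e_s]+[D_o]\big). \tag{24}$$

**3. Composite system.** All these suprema are finite. If $\omega\ge2c_1c_2L'$, then (14) and (24) imply
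$$[e_s]\le2c_1\big([D_e]+c_2[D_o]/\omega\big),\qquad Z\le2c_2\big([D_o]+c_1L'[D_e]\big).$$
Both inequalities hold for every $\lambda$-envelope. Use $m=D_e+D_o/\omega+\epsilon$ in the first and $m=D_o+L'D_e+\epsilon$ in the second, and let $\epsilon\downarrow0$. By (7), $\mu(1/\omega)\le\mu(1)\le2\omega\mu(1/\omega)$. Together with (12), this proves (21) and (22) on $[0,t_1]$.

**4. Continuation.** By (20) and (21), the continuous function $\|e_s\|$ starts below $R$ and cannot reach it. The estimates, together with $\Delta\hat f=\eta_3+r$, bound all plant and observer states on finite intervals. The solution therefore exists for all time. ∎

**Remark 3.** Suppose Assumption 2 holds for every finite $R$ and the observer starts at the measured state. Then $\rho$ does not depend on $\omega$. Any bounded set of initial data is covered by choosing first $R$ and then $\omega$, so the result is semiglobal.

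**Remark 4.** A network that predicts within $\epsilon$ along the reference, up to a constant bias, has $\mu(1)\le2\epsilon$. The ultimate tracking error is then at most $2c\epsilon/\omega$, and a constant residual gives exponential convergence.

The orders of the ultimate bounds are tight. For $n=1$, $h=0$, and $f=\epsilon t$, we have $\mu(\delta)=\epsilon\delta$, while $\tilde f\to b_2\epsilon/(b_3\omega)$ and $e\to-b_2\epsilon/(b_3k_p\omega)$.

**Remark 5.** For $R=\infty$, the hypothesis $\mu(1)<\infty$ is necessary. If $E$ is bounded, then (12) and (23) give $(1-a)\|w\|\le\|\tilde f\|+L'\|e_s\|$. Hence $w$ and $\delta_h$ are bounded. By (4), $\Delta\hat f$ is Lipschitz in time, so $r=w+\delta_h+\Delta\hat f$ has bounded increments.

### E. Stability at Moderate Gains

When $f$ is treated as a signal, as in [1], the same estimates give a test at every bandwidth. Define
$$W(s)=(s^2I+k_ds+k_p)^{-1}S(s/\omega),\qquad \kappa(m_v)=\sup_\nu\sqrt{1+\nu^2+m_v^2\nu^4}\ \|W(j\nu)\|.$$

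**Theorem 2** (Arbitrary Bandwidth). *Fix $\omega,T>0$. Let $h$ be a frozen $L_N$-Lipschitz function of $z=(x,u(t-T))$. Let $f$ be Lipschitz in time, and let $q^\star,\dot q^\star,\ddot q^\star$ be bounded. Consider either of the following cases:*

*(A) $u$ is Lipschitz in time, in which case we set $m_v=0$;*

*(B) $M=m_vI$ with $m_v>0$, $C=0$, and $G$ is constant.*

*If $L_N\kappa(m_v)<1$, then $E$ is UUB. Conversely, in case (B) with $n\ge2$ and scalar $k_p,k_d$, if $L_N\kappa(m_v)>1$, then some affine $L_N$-Lipschitz network produces an unbounded error with $f=0$ and $q^\star=0$.*

*Proof.* Take $f^\star=f$, so that $\delta_f=0$ and $v-v^\star=-\ddot e$. In case (A), redefine $h^\star(t)=h(x^\star(t),u(t-T))$ and $\rho=\|\eta(0)\|$. In both cases $\mu(1)<\infty$, and (12)–(16) remain valid. Setting $\ddot e=0$ at negative times, we have
$$\|\delta_h(t)\|\le L_N\big\|\big(e_s(t),\,m_v\ddot e(t-T)\big)\big\|+L_Nm_v\rho\,\mathbf 1_{t<T}. \tag{25}$$
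Call a signal *dominated* if its norm is at most $c'\big((\|e_s(0)\|+\rho)\mathrm e^{-\lambda't}+\mu(1)\big)$, with $c',\lambda'>0$ independent of the solution.

By (12), (13), and (15),
$$\mathbf y:=(e,\dot e,m_v\ddot e)=\mathbf y^0+[\,I;\ sI;\ m_vs^2I\,]\,W\delta_h,$$
where $\mathbf y^0$ is the response with $\delta_h$ deleted. It is dominated by (13) and (16). From (25),
$$\mathcal N_{\delta_h}(t)\le L_N\mathrm e^{\sigma T}\mathcal N_{\mathbf y}(t)+c'\rho\,\mathrm e^{-\sigma t}.$$
After (18) is inserted, the coefficient of $\mathcal N_{\delta_h}$ on the right tends to $L_N\kappa(m_v)<1$ as $\sigma\to0$. Thus $\mathcal N_{\delta_h}$ is dominated for small $\sigma$. By (19), so are $e_s$ and $\eta$.

Since $\ddot e=-Ke_s+\eta_3+\delta_h$, inequality (25) bounds $\|\delta_h(t)\|$ by $L_Nm_v\|\delta_h(t-T)\|$ plus a dominated term. Here $L_Nm_v\le L_N\kappa(m_v)<1$. Iteration shows that $\delta_h$, and hence $E$, is dominated.

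For the converse, identify the first two axes with $\mathbb C$ and let $z^\star=(0,0,G)$. The signal $f_N=\mathrm e^{st}$ has the response $z=z^\star+z_0\mathrm e^{st}$, where $z_0=-W(s)(1,s,m_vs^2\mathrm e^{-sT})\in\mathbb C^3$. By continuity, $L_N\|z_0\|>1$ for some $s$ with $\operatorname{Re}s>0$. The map $h(z)=z_0^H(z-z^\star)/\|z_0\|^2$ is $L_N$-Lipschitz and reproduces $f_N$. ∎

**Remark 6.** Case (A) has the assumptions of [1, Theorem 1]. The gain inequalities [1, (33)] used to prove that theorem imply $L_N\kappa(0)<1$, provided its constant $\lambda_c$ is at least $\|A_e\|$, as the estimate [1, (22)] requires.

Indeed, those inequalities make a quadratic form $V(E)$ strictly decreasing whenever $E\ne0$ and
$$\big\|\tfrac d{dt}(f-f_N)\big\|\le L_N\big(\lambda_c\|e_s\|+\|(\tilde x_1,\tilde x_2,\tilde f)\|\big).$$
The computation also holds for complex signals. If $L_N\kappa(0)\ge1$, some nonzero harmonic input $f-f_N$ of frequency $\nu\ne0$ has a steady state with $\|f-f_N\|\le L_N\|e_s\|$. Multiplying by $|\nu|$ and using (13) gives the displayed inequality. Yet $V$ is constant on this steady state, a contradiction.

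## V. COUNTEREXAMPLES AND TUNING LIMITS

All examples in this section use $M=I$, $C=0$, $G=0$, and $q^\star=0$, so that $u=v$. The maps $f$ and $h$ are linear. Hence $R=\infty$ and $r=0$: the network predicts perfectly along the reference.

### A. Necessity of the Test

**Theorem 3** (Instability Outside the Region). *Let $n\ge2$, $a<1$, and $\gamma\ge1$. There are $L_0$ and $\omega_0$ with the following property. For every $\omega\ge\omega_0$ and $T>0$, some time-invariant linear maps $f,h$ satisfy Assumptions 1 and 2 with $L=L_0$ and produce an exponentially growing tracking error. If $\gamma>1$, one can take $L_0=0$.*

*Proof.* Set all but the first two axes to zero and identify those two with $\mathbb C$. Complex numbers and the gains then act as real-linear maps. The $O(\cdot)$ terms below refer to $\omega\to\infty$ and are uniform in $T$.

**1. Critical frequency.** The function $a|Q|+\ell|S|$ equals $a<\gamma$ at $\nu=0$ and tends to $\ell$ at infinity. Also $\gamma>\ell$: this is clear if $\ell=0$, and otherwise follows from (10), which gives $|S|>1$ for large $\nu$. Thus $\gamma$ is attained at some $\nu_0\in(0,\infty)$. With $Q_0=Q(j\nu_0)$ and $S_0=S(j\nu_0)$, put
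$$\alpha_1=-\frac a\gamma\frac{\bar Q_0}{|Q_0|},\qquad \alpha_2=-\frac\ell\gamma\frac{\bar S_0}{|S_0|}.$$
Then $Q_0\alpha_1+S_0\alpha_2=-1$. By (10), $\operatorname{Re}(\alpha_1\bar\alpha_2)\le0$, so $\alpha_1\ne\alpha_2$.

**2. A growing trajectory.** Let $s=\sigma+j\nu_0\omega$ with $\sigma=1/(\omega(1+T))$, and let $\xi(t)=\mathrm e^{st}$. Prescribe the signals $f=\alpha_1\xi$ and $f_N=\alpha_2\xi$. The remaining error equations are linear and stable, so they have a particular solution that is real-linear in $\xi$. On it, $\tilde f=\alpha_3\xi$, where $\alpha_3=S(s/\omega)(\alpha_1-\alpha_2)$ has a nonzero limit.

Write $\dot q=Y\xi$. The equation $\ddot q+k_d\dot q+k_pq=\tilde f$ becomes $Ys+k_dY+k_pYs^{-1}=\alpha_3$. Hence $Y=\alpha_3/s+O(\omega^{-2})$ and $\|Y^{-1}\|=O(\omega)$. By (3),
$$v=-k_pq-k_d\dot q-\big(Q(s/\omega)\alpha_1+S(s/\omega)\alpha_2\big)\xi=V_1\xi,\qquad V_1=I+O(1/\omega).$$
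Let $J=\mathrm e^{j\nu_0\omega T}$. Since $\sigma T\le1/\omega$, we have $Jv(t-T)=V_2\xi(t)$ with $V_2=JV_1\mathrm e^{-sT}=I+O(1/\omega)$.

**3. Closing the loop.** The maps
$$f(x,v)=\alpha_1\big(v+(I-V_1)Y^{-1}\dot q\big),\qquad h(x,u)=\alpha_2\big(Ju+(I-V_2)Y^{-1}\dot q\big)$$
reproduce the prescribed signals. Their input Lipschitz constants are $a/\gamma\le a$ and $\ell/\gamma\le\ell$. Their state Lipschitz constants are $O(1)$. The velocity $\dot q=Y\xi$ grows exponentially.

If $\gamma>1$, use instead $f=\alpha_1V_1^{-1}v$ and $h=\alpha_2V_2^{-1}Ju$. These maps do not depend on $x$, and their norms are at most $a$ and $\ell$ for large $\omega$. ∎

Lemma 1 and Theorems 1 and 3 give the main result.

**Corollary 1** (Exact Region). *Let $n\ge2$ and $p=(s+1)^3$. Fix $a\in[0,1)$, $\ell\ge0$, $k_p$, $k_d$, and $T$. The following are equivalent.*

*(i) For each $L$ there is $\omega_0$ such that $E$ is UUB for all $\omega\ge\omega_0$ and all loops satisfying Assumptions 1 and 2 with $R=\infty$ and $\mu(1)<\infty$.*

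*(ii) The maximum in (9) is less than one.*

### B. Two Scalar Examples

The maps in Theorem 3 vary with $\omega$. In the next two cases, one fixed scalar loop fails at every large bandwidth.

**Proposition 1.** *Let $n=1$, $p=(s+1)^3$, $f=av$, and $h=\ell u$, and fix $T>0$. The loop has an exponentially growing solution for all large $\omega$ if either (i) $a=0$ and $\ell>7/9$, or (ii) $2/3<a=\ell<1$.*

*Proof.* Put $\Sigma(s)=s^2W(s)$. On exponential signals, $\ddot q=\Sigma\,(f-f_N)$. Hence $v=\mathrm e^{st}$ with $\operatorname{Re}s>0$ generates a solution whenever
$$1+a\big(1-\Sigma(s)\big)+\ell\,\Sigma(s)\mathrm e^{-sT}=0.$$
Fix $\nu_0>0$, let $\nu_\omega$ be a multiple of $2\pi/T$ nearest to $\nu_0\omega$, and put $s=j\nu_\omega+z$. As $\omega\to\infty$, the left side converges locally uniformly in $z\in\mathbb C$ to $1+aQ_0+\ell S_0\mathrm e^{-zT}$.

If $\ell|S_0|>|1+aQ_0|>0$, this limit has a zero with $\operatorname{Re}z>0$. By Hurwitz's theorem on zeros of analytic limits, so does the original function for all large $\omega$.

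In case (i), take $\nu_0=\sqrt3/2$, where $|S_0|=9/7$. In case (ii), take $\nu_0=1$. Then $Q_0=-(1+j)/4$ and
$$a^2|S_0|^2-|1+aQ_0|^2=\tfrac12(3a-2)(a+1)>0.$$
Since $\ddot q=(1+a)v$, the real part of the solution has a growing error. ∎

**Remark 7.** Case (i) shows that $7/9$ cannot be increased even on a single axis. The frozen-state contraction condition $\ell<1$ of [2] is therefore insufficient once this ESO is added. In case (ii) the network equals the true disturbance map, and Theorem 1 shows that the loop without it is stable for large $\omega$. Thus an exact model with a delayed argument can destabilize the loop. Neither example contradicts [1], because $\dot u$ is unbounded along these solutions.

### C. The Best Observer Tuning

**Theorem 4** (Quarter Disc). *Let $a<1$.*

*(a) For $p(s)=(s+1)(s+1/\varepsilon)^2$ with $\varepsilon>0$, we have $\Gamma\le(1+2\sqrt2\,\varepsilon)\sqrt{a^2+\ell^2}$. Hence, if $a^2+\ell^2<1$, the condition $\Gamma<1$ of Theorem 1 holds for small $\varepsilon$.*

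*(b) If $n\ge2$ and $a^2+\ell^2\ge1$, Theorem 3 applies to every Hurwitz $p$.*

*(c) Let $n\ge2$ and $a^2+\ell^2>1$. Take any $T>0$ and any gain matrices $k_p,k_d,\beta_1,\beta_2,\beta_3$ for which the loop with $f=h=0$ is exponentially stable. There are periodic matrices with $\|F_1(t)\|\le a$ and $\|F_2(t)\|\le\ell$ such that $f=F_1(t)v$ and $h=F_2(t)u$ produce an unbounded tracking error.*

*Proof.* (a) Here $Q=Q_1/(1+\varepsilon s)^2$, with $Q_1=1/(1+s)$. On the imaginary axis,
$$|Q_1|^2+|1-Q_1|^2=1,\qquad |Q-Q_1|\le2\varepsilon|\nu|\,|Q_1|\le2\varepsilon.$$
Thus $\sqrt{|Q|^2+|S|^2}\le1+2\sqrt2\,\varepsilon$. Let $\theta\to a^2/(a^2+\ell^2)$ in (8). The case $a=\ell=0$ is immediate.

(b) Lemma 1 gives $\gamma\ge1$.

(c) Regard $f$ and $f_N$ as inputs, and let $X=(q,\dot q,\tilde x_1,\tilde x_2,\Delta\hat f)$. Then
$$\dot X=\mathcal AX+\mathcal B(f-f_N),\qquad v=-f_N-\mathcal CX,$$
where $\mathcal A$ is Hurwitz and $\mathcal CX=k_pq+k_d\dot q+\Delta\hat f$. At an equilibrium, $\ddot q=f-f_N-\mathcal CX$ vanishes. Therefore $\int_0^\infty\mathcal C\mathrm e^{\mathcal A\tau}\mathcal B\,d\tau=I$.

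Let $\mathbf i_1,\mathbf i_2$ be orthonormal, and let $\chi$ be a zero-mean periodic square wave with values $\pm1$. For $\sigma,\nu>0$ and all $t\in\mathbb R$, prescribe
$$f=a\,\mathrm e^{\sigma t}\mathbf i_1,\qquad f_N=\ell\,\mathrm e^{\sigma t}\chi(\nu t)\mathbf i_2,\qquad X(t)=\int_0^\infty \mathrm e^{\mathcal A\tau}\mathcal B\,(f-f_N)(t-\tau)\,d\tau.$$
The function $\chi(\nu t)$ has a primitive of size $O(1/\nu)$. As $\sigma\to0$ and $\nu\to\infty$, integration by parts gives, uniformly in $t$,
$$\mathrm e^{-\sigma t}v(t)=-a\,\mathbf i_1-\ell\,\chi(\nu t)\mathbf i_2+O(\sigma+1/\nu).$$
The leading term has constant norm $\sqrt{a^2+\ell^2}>1$. For small $\sigma$ and large $\nu$, it follows that $\|v(t)\|\ge \mathrm e^{\sigma(t+T)}$ for all $t$. The matrices
$$F_1(t)=\frac{f(t)\,v(t)^\top}{\|v(t)\|^2},\qquad F_2(t)=\frac{f_N(t)\,v(t-T)^\top}{\|v(t-T)\|^2}$$
are periodic, satisfy the norm bounds, and reproduce the prescribed signals.

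Finally, $\ell>0$, so $\ddot q=v+f$ is nonzero for small $\sigma$ and large $\nu$. The function $\mathrm e^{-\sigma t}\dot q$ is periodic and not identically zero. Hence $\dot q$ is unbounded. ∎

**TABLE I.** Supremum of admissible $\ell$ at high bandwidth for $n\ge2$, rounded to three decimals.

| $a$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|---|
| Standard tuning, from (11) | 0.778 | 0.705 | 0.617 | 0.509 | 0.363 |
| Over all tunings, $\sqrt{1-a^2}$ | 1.000 | 0.980 | 0.917 | 0.800 | 0.600 |

**Remark 8. Tuning guideline:** First bound $a$. Next constrain the input sensitivity of the network to lie below the curve (11), or separate the observer poles if a larger value is needed. Then raise $\omega$ to accommodate the state sensitivity $L$. Theorem 1 permits arbitrarily frequent weight updates, provided its hypotheses hold uniformly in time.

## VI. CONCLUSION

For the standard Neural-ESO with at least two axes, robust boundedness at high bandwidth is decided by one explicit inequality in the input sensitivities of the disturbance and the network. It requires no bound on signal derivatives, and the tracking error scales with the increments of the prediction residual divided by the bandwidth. Retuning reaches the quarter disc $a^2+\ell^2<1$ and no further.

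These limits are worst-case statements over the Lipschitz class, so a particular network outside the region may still be stable. The analysis does not model sampling, saturation, or measurement noise. The exact single-axis region with $a,\ell>0$ is not determined here.
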